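\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\iu}{\mathrm{i}}

\title{A Short Proof of the Tracking Bound for Distributed Prediction-Correction in Time-Varying Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Ma, Yi and Hong introduced a distributed prediction-correction algorithm (DPCA) for following the Nash equilibrium of a time-varying game. Their main theorem bounds the error at step $k$ by $C_1\gamma^k+C_2h^2$, where $h$ is the sampling period. We give a short, self-contained proof. The correction step is handled by one identity that contains a single inner product, and one induction covers both the start-up phase and the extrapolation phase. The original rate $\gamma$ and constant $C_2$ are recovered exactly when the smoothness constant is also a Lipschitz constant of the pseudogradient, as the original argument tacitly requires. Without this requirement the same proof works after the off-diagonal entry of a $2\times2$ matrix is changed. A divergent example shows that some change is then necessary.
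\end{abstract}

\section{Introduction}
Noncooperative games describe networked agents with conflicting goals, and a Nash equilibrium (NE) is an operating point that no agent wishes to leave on its own. When the costs drift, the NE moves, and the agents must follow it with only a few rounds of communication per sample.

Prediction-correction methods address this difficulty in optimization \citep{simonetto}. \citet{chen} carried them over to games. In their DPCA, each player extrapolates its past estimates and then takes $\tau$ steps of distributed gradient play. Their Theorem~1 gives geometric convergence to an $O(h^2)$ neighborhood of the NE trajectory, even for $\tau=1$. We know of no other proof of that theorem. Among later works, \citet{ma} obtain an $O(h)$ error for an ADMM scheme, and \citet{kamijima} analyze extrapolation of past iterates in centralized optimization, given a contractive correction.

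Most of the work lies in showing that the correction step contracts. \citet{chen} characterize its equilibria, change coordinates, expand a Lyapunov difference, and split the gradient term into four inner products. For static games there are two other routes. The first passes through restricted strong monotonicity of an augmented mapping \citep{pavel,tsn}. The second is direct. \citet{tn} derive coupled recursions for the mean error and the disagreement, with two free parameters, and then study the powers of a matrix. The shortest argument known to us, and the closest to ours, is that of \citet[Theorem~1]{bg}. It treats a variant that averages before evaluating the gradient, and it also estimates four inner products.

Like these works, we separate the mean error from the disagreement. The rest of the argument is shortened as follows.

1) We expand the squared error around the mean only. The consensus term is orthogonal to the mean, so just one inner product survives, namely the one to which strong monotonicity applies. Everything else stays inside one norm and is bounded by the triangle inequality. No augmented mapping, change of coordinates, equilibrium analysis or free parameter is needed.

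2) We remove the separate analysis of the first $q$ steps, during which the algorithm does not extrapolate. The delayed term of the induction is unused in those steps, and it absorbs the drift of the NE.

3) We obtain the theorem for the same games and for all stepsizes that make the $2\times2$ matrix of the analysis positive definite. Two constants in the printed statement need care. Remarks~\ref{R:theta} and~\ref{R:C1} explain how, and two counterexamples show why.

Sections 2 and 3 recall the problem and the algorithm. Section 4 proves the theorem from two lemmas, whose proofs are in the Appendix. Section 5 contains the counterexamples, on which the proof does not depend, and Section 6 concludes.

\textit{Notation:} Vectors carry the Euclidean inner product and norm, and matrices the Frobenius ones. The vector of ones is $1_N$, the identity matrix is $I$, and $\Diag(g)$ is the diagonal matrix with diagonal $g$. The Kronecker and entrywise products are $\otimes$ and $\circ$. We write $\nabla_i=\partial/\partial x_i$, and $\lambda_{\min}$ for the least eigenvalue of a symmetric matrix.

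\section{Problem Formulation}
Each player $i\in\mathcal V=\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in\mathbb R$ and has a differentiable cost $J_i^t(x_i,x_{-i})$ at time $t\ge0$. Along the NE trajectory $x^*(t)$, each $x_i^*(t)$ minimizes $J_i^t(\cdot,x_{-i}^*(t))$. Hence the pseudogradient $F^t(x)=[\nabla_iJ_i^t(x)]_{i\in\mathcal V}$ satisfies $F^t(x^*(t))=0$.

The players communicate over a connected undirected graph with weights $a_{ij}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Player $i$ keeps an estimate $x^i\in\mathbb R^N$ of the joint strategy. Following \citet{tn}, we take these estimates as the rows of a matrix $X\in\mathbb R^{N\times N}$, whose norm is that of the stacked vector. Put
\[
X^*(t)=1_Nx^*(t)^T,\qquad \bF^t(X)=[\nabla_iJ_i^t(x^i)]_{i\in\mathcal V},
\]
so that $\bF^t(1_Nx^T)=F^t(x)$.

\begin{assumption}\label{A1}
The trajectory $x^*$ is twice differentiable, with $\|\dot x^*(t)\|\le c_1$ and $\|\ddot x^*(t)\|\le c_2$.
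\end{assumption}

\begin{assumption}\label{A2}
There are constants $\mu>0$ and $\theta_i,\theta_{-i}\ge0$ such that, for all $t\ge0$, $i\in\mathcal V$ and $x,y\in\mathbb R^N$,

i) $\langle F^t(x)-F^t(y),x-y\rangle\ge\mu\|x-y\|^2$;

ii) $|\nabla_iJ_i^t(x_i,x_{-i})-\nabla_iJ_i^t(y_i,x_{-i})|\le\theta_i|x_i-y_i|$;

iii) $|\nabla_iJ_i^t(x_i,x_{-i})-\nabla_iJ_i^t(x_i,y_{-i})|\le\theta_{-i}\|x_{-i}-y_{-i}\|$.
\end{assumption}

\begin{remark}
These are the assumptions of \citet{chen}, except that iii) is printed there with $\nabla_{-i}$. We read this as a misprint. The printed condition places no bound on the bilinear terms $x_ix_j$ in $J_i^t$, so it does not imply their Lemma~1.
\end{remark}

\begin{lemma}\label{L1}
Under Assumption~\ref{A2}, $\bF^t$ is Lipschitz with constant $\theta=\max_i(\theta_i^2+\theta_{-i}^2)^{1/2}$.
\end{lemma}
\begin{proof}
Conditions ii), iii) and the Cauchy--Schwarz inequality give $|\nabla_iJ_i^t(x^i)-\nabla_iJ_i^t(y^i)|\le\theta\|x^i-y^i\|$. Square and sum over $i$.
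\end{proof}

Let $\theta_0\le\sqrt N\theta$ be a common Lipschitz constant of the maps $F^t$. This is not a further assumption, since Lemma~\ref{L1}, applied to matrices with equal rows, shows that $\theta_0=\sqrt N\theta$ always qualifies.

\section{Algorithm Design}
The DPCA of \citet{chen} has stepsizes $\alpha,\varepsilon>0$, integers $q,\tau\ge1$, and sampling times $t_k=t_0+kh$. It starts from any $X_0$ and performs two steps for each $k=0,1,\dots$

\textbf{The prediction step:} The players extrapolate as soon as $q$ past samples are available:
\begin{equation}\label{pred}
X_{k+1|k}=\begin{cases}X_k,&k<q,\\[2pt] \frac{q+1}{q}X_k-\frac1qX_{k-q},&k\ge q.\end{cases}
\end{equation}

\textbf{The correction step:} In one round, player $i$ adds $\alpha\sum_ja_{ij}(x^j-x^i)$ to its estimate and simultaneously subtracts $\varepsilon\nabla_iJ_i^t(x^i)$ from the $i$th entry. In matrix form, a round is the map
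\begin{equation}\label{corr}
\mathcal T^t(X)=(I-\alpha L)X-\varepsilon\Diag(\bF^t(X)).
\end{equation}
The iterate $X_{k+1}$ results from $\tau$ applications of $\mathcal T^{t_{k+1}}$ to $X_{k+1|k}$.

\section{Main Result}
Write $e_k=\|X_k-X^*(t_k)\|$ for the tracking error and $p_k=\|X_{k+1|k}-X^*(t_{k+1})\|$ for the prediction error. Lemma~\ref{L2} bounds $p_k$ by past tracking errors, and Lemma~\ref{L3} bounds $e_{k+1}$ by $p_k$.

\begin{lemma}\label{L2}
Under Assumption~\ref{A1}, with $\delta=\frac12c_2\sqrt N(q+1)h^2$,
\[
p_k\le\begin{cases}e_k+\sqrt Nc_1h,&k<q,\\[2pt] \frac{q+1}{q}e_k+\frac1qe_{k-q}+\delta,&k\ge q.\end{cases}
\]
\end{lemma}

\begin{lemma}\label{L3}
Let Assumption~\ref{A2} hold, and let $\alpha,\varepsilon>0$ be such that
\begin{equation}\label{A}
A=\begin{bmatrix}
\frac{\varepsilon\mu}{N}-\varepsilon^2\theta^2&-\frac{\varepsilon(\theta+\theta_0)}{2\sqrt N}\\[4pt]
-\frac{\varepsilon(\theta+\theta_0)}{2\sqrt N}&\alpha\lambda_2-\alpha^2\lambda_N^2-\varepsilon^2\theta^2-\varepsilon\theta
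\end{bmatrix}
\end{equation}
is positive definite. Then $\rho=(1-2\lambda_{\min}(A))^{1/2}$ lies in $(0,1)$, and
\[
\|\mathcal T^t(X)-X^*(t)\|\le\rho\|X-X^*(t)\|\qquad\text{for all $X$ and $t$.}
\]
In particular, $e_{k+1}\le\rho^\tau p_k$.
\end{lemma}

\begin{remark}
Such stepsizes exist. For example, take $\alpha<\lambda_2/(2\lambda_N^2)$ and
\[
\varepsilon<\min\Big\{\frac{\mu}{2N\theta^2},\ \frac{\alpha\lambda_2\mu N}{N(\theta+\theta_0)^2+2\theta\mu N+\mu^2}\Big\}.
\]
Then $A_{11}>\frac{\varepsilon\mu}{2N}$ and $A_{22}>\frac{\alpha\lambda_2}{2}-\frac{\varepsilon\mu}{2N}-\varepsilon\theta>\frac{\varepsilon(\theta+\theta_0)^2}{2\mu}$, so $A_{11}A_{22}>A_{12}^2$.
\end{remark}

\begin{theorem}\label{T1}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $A$ be positive definite, and let $q>2\rho^\tau/(1-\rho^\tau)$. Then there is $\gamma\in(0,1)$ with
\begin{equation}\label{gamma}
\frac{\rho^\tau(q+1)}{q\gamma}+\frac{\rho^\tau}{q\gamma^{q+1}}\le1.
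\end{equation}
For every such $\gamma$, every $C_1\ge\max\{e_0,\,q\sqrt Nc_1h\}$ and every $k\ge0$,
\begin{equation}\label{bound}
\|X_k-X^*(t_k)\|\le C_1\gamma^k+C_2h^2,\qquad C_2=\frac{c_2\sqrt Nq(q+1)\rho^\tau}{2q-2\rho^\tau(q+2)}.
\end{equation}
\end{theorem}

\begin{proof}
At $\gamma=1$ the left side of \eqref{gamma} is $\rho^\tau(q+2)/q<1$, so a suitable $\gamma<1$ exists by continuity.

Put $\phi_k=C_1\gamma^k+C_2h^2$ for all integers $k$, including negative ones. Then $e_0\le\phi_0$. If $e_j\le\phi_j$ for $0\le j\le k$, Lemma~\ref{L2} gives
\[
p_k\le\tfrac{q+1}{q}\phi_k+\tfrac1q\phi_{k-q}+\delta .
\]
This includes the case $k<q$, because there $\sqrt Nc_1h\le C_1/q\le\phi_{k-q}/q$. By Lemma~\ref{L3}, condition \eqref{gamma} and the identity $\rho^\tau\big(\frac{q+2}{q}C_2h^2+\delta\big)=C_2h^2$, we get $e_{k+1}\le\rho^\tau p_k\le\phi_{k+1}$.
\end{proof}

For $k\ge q$ this induction is that of \citet{chen}. It is the usual comparison argument for discrete Halanay inequalities; see, e.g., \citet{liz}.

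\begin{corollary}
In the setting of Theorem~\ref{T1}, $\limsup_{k\to\infty}e_k\le C_2h^2$. For a time-invariant game, $e_k\le e_0\gamma^k$.
\end{corollary}

The next two remarks compare Theorem~\ref{T1} with the printed theorem.

\begin{remark}\label{R:theta}
If $\theta$ is a Lipschitz constant of the maps $F^t$, take $\theta_0=\theta$. Then $A$, $\rho$, condition \eqref{gamma} and $C_2$ are exactly those of \citet{chen}, whose inequality (31) uses this property of $\theta$ without stating it. The property can be arranged for every game satisfying Assumption~\ref{A2}, by enlarging the constants $\theta_i$. For a smaller $\theta$ the printed theorem can fail (Section~\ref{S:div}), whereas Theorem~\ref{T1} still applies. The form of the off-diagonal entry in \eqref{A} is due to \citet[Lemma~3]{pavel}.
\end{remark}

\begin{remark}\label{R:C1}
The printed theorem asserts \eqref{bound} for some $\gamma$ satisfying \eqref{gamma} and some positive
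\[
C_1\ge e_0+D,\qquad D=\frac{\sqrt N\rho^\tau hc_1}{1-\rho^\tau}.
\]
Theorem~\ref{T1} gives this, since it allows every sufficiently large $C_1$. The value $C_1=e_0+D$ does not work for all $\gamma$ satisfying \eqref{gamma} (Section~\ref{S:C1}). It does work when $\gamma$ is also so close to $1$ that $\gamma^q\ge1-\rho^{\tau q}$. Indeed, \eqref{gamma} forces $\gamma\ge\rho^\tau$, so for $k\le q$ Lemmas~\ref{L2} and~\ref{L3} give
\[
e_k\le\rho^{\tau k}e_0+(1-\rho^{\tau k})D\le(e_0+D)\gamma^k.
\]
For $k\ge q$, the induction step uses only $C_1\ge0$.
\end{remark}

\section{Example}
\subsection{The constant $\theta_0$ cannot always be replaced by $\theta$}\label{S:div}
We construct a static game on which the DPCA diverges, although all the stepsize conditions of \citet[Lemma~3]{chen} hold. Let $N=2n\ge4$ and
\[
\Pi=\tfrac1N1_N1_N^T,\quad P=I_n\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad L=I-\Pi+\tfrac12(I-P),\quad M=I+S\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
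\]
Here $S\in\mathbb R^{n\times n}$ has diagonal entries $d$ and all other entries $(m-d)/(n-1)$, with $d,m$ chosen below. The matrix $L$ is a Laplacian with $\lambda_2=1$ and $\lambda_N=2$. The costs $J_j(x)=\frac12x_j^2+x_j\sum_{l\ne j}M_{jl}x_l$ give $F(x)=Mx$ and $x^*=0$. Since $M-I$ is skew-symmetric, Assumption~\ref{A2} holds with
\[
\mu=1,\qquad \theta^2=1+d^2+\frac{(m-d)^2}{n-1}.
\]

The map $\mathcal T$ is linear, and we exhibit a complex eigenvector. Let $\iu=\sqrt{-1}$, $s=4\iu/N$, $v=1_n\otimes(1,\iu)^T$ and $Z=Y\Diag(v)$, where
\[
Y=(L-sI)^{-1}=\frac{(3-2s)I+P}{2(1-s)(2-s)}-\frac{\Pi}{s(1-s)}.
\]
This formula can be checked on the three eigenspaces of $L$. We have $\bF(Z)=(M\circ Y)v$. The matrices $M\circ I$, $M\circ P$ and $M\circ\Pi$ multiply $v$ by $1$, $\iu d$ and $(1+\iu m)/N$, respectively. Therefore $\bF(Z)=-4v$ exactly when
\[
\frac{1+\iu m}{4\iu(1-s)}-\frac{3-2s+\iu d}{2(1-s)(2-s)}=4.
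\]
This is a pair of real linear equations for $(d,m)$, with coefficients continuous in $s$. At $s=0$ its unique solution is $(-1,19)$. For large $N$ it thus has a solution, and $(d,m)\to(-1,19)$ and $\theta\to\sqrt2$ as $N\to\infty$.

Fix $N$ so large that $\theta+\theta^2<4$ and $4\theta^2+2\theta N+1<4N$. Take $\alpha=4\varepsilon$ with $\varepsilon$ small. Then the printed conditions
\[
\alpha<\frac{\lambda_2}{2\lambda_N^2},\qquad \varepsilon<\min\Big\{\frac{\alpha\lambda_2\mu N}{4\theta^2+2\theta\mu N+\mu^2},\frac{\mu}{2N\theta^2},\frac{N}{4\alpha\lambda_2\mu}\Big\}
\]
hold. With $\theta$ in place of $\theta_0$, the matrix \eqref{A} has $0<A_{11}<\frac12$ and determinant $\varepsilon^2(4-\theta-\theta^2)/N+O(\varepsilon^3)>0$. So it is positive definite and the printed $\rho$ lies in $(0,1)$.

On the other hand, $LZ=sZ+\Diag(v)$ gives $\mathcal T(Z)=\zeta Z$, where $\zeta=1-\alpha s$ and $|\zeta|>1$. Starting from $X_0=Z$, the iterates are $X_k=z_kZ$ for scalars $z_k$. By induction $|z_{k+1}|\ge|\zeta|^\tau|z_k|$, because $|\frac{q+1}{q}z_k-\frac1qz_{k-q}|\ge|z_k|$ whenever $|z_{k-q}|\le|z_k|$. Hence, for any $q$ and $\tau$, the DPCA started from at least one of $\operatorname{Re}Z$ and $\operatorname{Im}Z$ is unbounded.

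\subsection{The value $C_1=e_0+D$ does not suit every $\gamma$}\label{S:C1}
Let $J_i^t(x)=\frac12(x_i-t)^2$ and $X_0=X^*(t_0)$. Then $\mu=\theta=\theta_0=1$ and $c_2=e_0=0$. Choose the stepsizes so that $A$ is positive definite and $\alpha\lambda_N+\varepsilon<1$. A correction round then acts on the error $E=X-X^*(t)$ as an invertible linear contraction $\mathcal S$ that does not depend on $t$. For $k<q$,
\[
E_{k+1}=\mathcal S^\tau(E_k-h1_N1_N^T).
\]
As $q\to\infty$, $E_q$ tends to the fixed point of this recursion, which is nonzero because $\mathcal S$ is invertible. But $\gamma=q^{-1/(2q)}$ satisfies \eqref{gamma} for large $q$, and \eqref{bound} with $C_1=D$ would give $e_q\le D/\sqrt q\to0$.

\section{Conclusion}
The tracking bound for the DPCA follows from Taylor's formula, one expansion around the mean estimate, and one induction. The argument also identifies the role of the Lipschitz constant of the pseudogradient, which must be distinguished from that of the augmented pseudogradient when the stepsizes are chosen.

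\section{Appendix}
\subsection{Proof of Lemma 2}
For $k<q$, use $\|X^*(t_{k+1})-X^*(t_k)\|\le\sqrt Nc_1h$. For $k\ge q$, the Taylor remainder $W(s)=X^*(t_k+s)-X^*(t_k)-s\dot X^*(t_k)$ has norm at most $\sqrt Nc_2s^2/2$. Hence
\[
\big\|X^*(t_{k+1})-\tfrac{q+1}{q}X^*(t_k)+\tfrac1qX^*(t_{k-q})\big\|=\big\|W(h)+\tfrac1qW(-qh)\big\|\le\delta,
\]
and the claim follows from \eqref{pred} and the triangle inequality. \qed

\subsection{Proof of Lemma 3}
Fix $t$ and drop it from the notation. Let $x^*+u$ be the mean of the estimates $x^i$. Then $X-X^*=1_Nu^T+V$ with $1_N^TV=0$, so $\|X-X^*\|^2=N\|u\|^2+\|V\|^2$. Put $g=\bF(X)$. Since $L1_N=0$, \eqref{corr} gives
\[
\mathcal T(X)-X^*=1_Nu^T+R,\qquad R=(I-\alpha L)V-\varepsilon\Diag(g).
\]
The columns of $(I-\alpha L)V$ sum to zero, so this matrix is orthogonal to $1_Nu^T$. Therefore
\begin{equation}\label{id}
\|\mathcal T(X)-X^*\|^2=N\|u\|^2-2\varepsilon\langle u,g\rangle+\|R\|^2.
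\end{equation}

Lemma~\ref{L1}, applied to $X$ and $X-V$, gives $\|g-F(x^*+u)\|\le\theta\|V\|$. The condition $A_{22}>0$ forces $\varepsilon\theta<\alpha\lambda_2\le\alpha\lambda_N<1$. Thus $\|(I-\alpha L)V\|\le(1-\alpha\lambda_2)\|V\|$, and $\kappa=1-\alpha\lambda_2+\varepsilon\theta$ lies in $(0,1)$. As $F$ is $\mu$-strongly monotone and $\theta_0$-Lipschitz with $F(x^*)=0$, we obtain
\begin{equation}\label{two}
\langle u,g\rangle\ge\mu\|u\|^2-\theta\|u\|\|V\|,\qquad \|R\|\le\kappa\|V\|+\varepsilon\theta_0\|u\|.
\end{equation}
Insert \eqref{two} into \eqref{id} and set $z=(\sqrt N\|u\|,\|V\|)^T$:
\begin{align*}
\|\mathcal T(X)-X^*\|^2&\le(N-2\varepsilon\mu+\varepsilon^2\theta_0^2)\|u\|^2+2\varepsilon(\theta+\kappa\theta_0)\|u\|\|V\|+\kappa^2\|V\|^2\\
&\le z^T(I-2A)z\ \le\ \rho^2\|X-X^*\|^2.
\end{align*}
The second inequality holds term by term, because $\theta_0^2\le N\theta^2$, $\kappa<1$, and $\kappa^2\le1-2(\alpha\lambda_2-\varepsilon\theta)+\alpha^2\lambda_N^2\le1-2A_{22}$. The last of these bounds also gives $0<\kappa^2\le1-2\lambda_{\min}(A)<1$, so $\rho\in(0,1)$. \qed

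\end{document}
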